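# THE PRICE OF CONVERGENCE IN MULTI-SUBSPACE META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace meta-learning assigns a task to one of $K$ subspaces using its losses on $N$ examples. It then updates that subspace by a validation gradient that holds the assignment constant. The convergence and generalization guarantees of the MUSML algorithm assume a margin between the two best subspaces. In this paper, we determine how accurate the assignment can be if convergence must hold without that margin. We allow every selection rule that reads the table of losses, and bounded, smooth, possibly non-convex losses. Any rule with worst-case selection regret below $c\min\{1,K^{1/4}/\sqrt N\}$ stays away from stationarity for some task distribution and initialization, however many tasks it sees. Conversely, when adaptation and selection use separate examples and the iterates are bounded, we construct a rule with regret $\tilde{\mathcal O}(K^{1/4}/\sqrt N)$ that converges at rate $\mathcal O(\sqrt{N/T})$ in $T$ tasks. Exact convergence therefore raises the cost of selection from $\mathcal O(\sqrt{\log K/N})$ to $K^{1/4}/\sqrt N$, up to logarithmic factors.

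## 1 INTRODUCTION

A meta-learner uses past tasks to reduce the number of examples that a new task needs. When tasks are heterogeneous, a single initialization (Finn et al., 2017) can be replaced by several (Jerfel et al., 2019), or by several subspaces of models. The learner must then choose among them for every task.

The MUSML algorithm (Anonymous, n.d.) adapts a model in each of $K$ subspaces and selects the one with the smallest training loss. It moves the selected basis along the validation gradient, ignoring how the selection depends on the bases. Theorem 1 of that paper gives an $\mathcal O(K^2/\sqrt T)$ convergence rate under balanced usage, and its Theorem 2 gives an excess risk bound that is linear in $K$. Both use its Assumption 1(v), that the selected subspace always wins by a fixed margin. This excludes tasks near the boundary between two groups.

One would like to remove the margin and make the statistical cost logarithmic in $K$. The second goal alone is easy, since the smallest of $K$ empirical means has regret $\mathcal O(\sqrt{\log K/N})$. However, such a rule also responds to the variances and correlations of the losses, which the validation gradient does not see. The mean update is then not a gradient, and it can drive the subspaces around a circle forever.

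In this paper, we show that no selection rule achieves both goals, and we find the best compromise. Our contributions are the following.

(i) We prove that every rule that converges on all bounded smooth losses has selection regret $\Omega(\min\{1,K^{1/4}/\sqrt N\})$. The rule may be randomized, discontinuous or asymmetric.

(ii) We match this bound up to logarithmic factors, assuming bounded iterates and separate examples for adaptation and selection. The convergence rate does not depend on $K$ and needs neither a margin nor balanced usage.

(iii) In the same setting, for regret $r$ between $\tilde\Theta(1/\sqrt N)$ and the threshold, we show that the best achievable limiting gradient norm is $\exp(-\tilde\Theta(Nr^2))$.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_k$ is a coordinate vector. Throughout, $K\ge2$ and $\Lambda=\log(2KN)$. The symbols $c,C$, with or without numerical subscripts, are positive universal constants. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\Lambda$.

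## 2 RELATED WORK

Loss-based assignment is used in structured meta-learning (Jerfel et al., 2019) and clustered federated learning (Ghosh et al., 2020). Sinha & Chatterjee (2026) study how greedy assignment starves a cluster. In our examples, no subspace is starved. Jiang et al. (2022) make subspace selection differentiable with a softmax, whereas we keep the update that holds the selection constant. That update is a form of performative prediction (Perdomo et al., 2020), for which Li & Wai (2024) prove convergence up to a bias with non-convex losses. Their feedback mechanism is given, while we optimize over it.

Our problem reduces to making selection probabilities depend only on expected losses. This is a Bernoulli factory problem (Nacu & Peres, 2005). The closest work is by Dughmi et al. (2017), who sample exactly from a softmax of $K$ unknown means at inverse temperature $\lambda$, using $\mathcal O(\lambda^4K^2\log(\lambda K))$ independent draws in expectation. However, their number of draws is unbounded. A few-shot task supplies a fixed number of examples, and the $K$ losses on one example are arbitrarily correlated.

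Several of our tools are classical. The lower bound uses the approximate degree of OR (Nisan & Szegedy, 1994). The upper bound uses the U-statistic of a polynomial (Hoeffding, 1948), a product of kernels in the manner of Ingham (1934), and the descent argument of Ghadimi & Lan (2013). The bounded block-multilinear polynomials of quantum query algorithms (Aaronson & Ambainis, 2015) suggested that about $\sqrt K$ examples might suffice.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

An *environment* is a loss $\ell(\mathbf w;\mathbf z)\in[0,1]$, with $\mathbf w\in\mathbb R^d$, together with a distribution over tasks. A task $\tau$ is a distribution over examples, and its risk is $\mathcal R_\tau(\mathbf w)=\mathbb E_{\mathbf z\sim\tau}\ell(\mathbf w;\mathbf z)$. The meta-parameters are $\mathbf S=(\mathbf S_1,\dots,\mathbf S_K)$, with $\mathbf S_k\in\mathbb R^{d\times m}$. A *selection rule* is any measurable map $\pi$ from $[0,1]^{N\times K}$ to probability vectors in $\mathbb R^K$.

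**Algorithm 1** One iteration of MUSML with selection rule $\pi$.

1. Sample a task, with an adaptation set, a selection set $\{\mathbf z_1,\dots,\mathbf z_N\}$, and an independent validation set $\mathcal D^{vl}$.
2. For each $k$, take $T_{\rm inner}$ gradient steps of size $\alpha$ in $\mathbf v$ on the adaptation loss of $\mathbf S_k\mathbf v$, from $\mathbf v_0=\mathbf 1/m$. Call the resulting model $\mathbf w_k$.
3. Form the table $Z_{ik}=\ell(\mathbf w_k;\mathbf z_i)$ and draw $k\sim\pi(\mathbf Z)$.
4. Update $\mathbf S_k\leftarrow\mathbf S_k-\eta_t\nabla_{\mathbf S_k}\mathcal L(\mathcal D^{vl};\mathbf w_k)$, where $\mathcal L$ is the average loss.

In the *shared protocol*, the adaptation and selection sets coincide. In the *split protocol*, they are independent given the task. The original MUSML uses the shared protocol and the *hard rule*, which selects the smallest column mean.

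The convergence theorem for MUSML measures stationarity by the mean update $\mathbf g=(\mathbf g_1,\dots,\mathbf g_K)$, where

$$\mathbf g_k(\mathbf S)=\mathbb E\big[\pi_k(\mathbf Z)\,\nabla_{\mathbf S_k}\mathcal L(\mathcal D^{vl};\mathbf w_k)\big].$$

We measure statistical quality by the *selection regret*

$$\mathrm{Reg}(\pi)=\sup_\nu\ \mathbb E\sum_k\pi_k(\mathbf Z)\Big(\mu_k-\min_l\mu_l\Big),$$

where the rows of $\mathbf Z$ are i.i.d. from a law $\nu$ on $[0,1]^K$ with mean $\boldsymbol\mu$.

This is the part of the excess risk that selection causes. In the split protocol, the selected model has expected risk at most $\mathbb E\min_k\mathcal R_\tau(\mathbf w_k)+\mathrm{Reg}(\pi)$. Conversely, in either protocol, every $\nu$ arises from a task for which one of the $\mathbf w_k$ is globally optimal (Lemma 1). The hard rule has regret at most $\sqrt{2\log(2K)/N}$.

### 3.2 DEBIASED SUBSPACE SELECTION

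In the split protocol, $\mathbf g$ is a gradient if $\mathbb E\pi(\mathbf Z)=\nabla\Psi(\boldsymbol\mu)$ for some potential $\Psi$ and every $\nu$. Evaluating $\nabla\Psi$ at the average row $\bar{\mathbf Z}$ is biased, so we correct it. For a smooth $f$ and a center $\mathbf c$, let

$$H_jf(\mathbf c)=\frac{(N-j)!}{N!}\sum_{i_1<\dots<i_j}\nabla^jf(\mathbf c)[\mathbf Z_{i_1}-\mathbf c,\dots,\mathbf Z_{i_j}-\mathbf c],\qquad \mathcal U_Jf=\sum_{j=0}^JH_jf(\bar{\mathbf Z}).$$

If $f$ is a polynomial of degree at most $J\le N$, then $\mathcal U_Jf$ is unbiased for $f(\boldsymbol\mu)$. We construct a polynomial soft minimum $\Psi$ of degree at most $D$ and use

$$\pi_k=\frac{\mathcal U_D\,\partial_k\Psi+3\varepsilon}{1+3K\varepsilon},\qquad\varepsilon=\frac1{KN}.\tag{1}$$

The difficulty is to make (1) nonnegative on every table. At inverse temperature $\lambda$, we obtain $D=\tilde{\mathcal O}(\sqrt K\lambda)$, and nonnegativity holds with $N=\tilde{\mathcal O}(D\lambda)$ examples.

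### 3.3 THEORETICAL ANALYSIS

**Assumption 1.** (i) The first three derivatives of $\ell(\cdot;\mathbf z)$ have operator norm at most $\beta$; (ii) the iterates satisfy $\|\mathbf S_{k,t}\|\le\rho$ almost surely.

These conditions play the role of the smoothness and compactness assumptions for MUSML. The following theorem shows that accurate selection prevents convergence. The proofs are deferred to the Appendix.

**Theorem 1.** *Suppose that $\mathrm{Reg}(\pi)\le r$, where $0<r\le c\min\{1,K^{1/4}/\sqrt N\}$. For every $m$, there are an environment with $d=2K+m$ and a full-rank initialization such that the following holds. In either protocol, for all $\alpha$ and $T_{\rm inner}$, and for all stepsizes with $\sum_t\eta_t^2\le1$, every iterate satisfies*

$$\|\mathbf g(\mathbf S_t)\|^2\ \ge\ \frac1m\,(KN)^{-C(1+Nr^2)}.$$

*Moreover, Assumption 1 holds with a universal $\beta$ and $\rho=\sqrt{3m}$, and at every iteration each subspace is selected with probability at least $1/(4K)$.*

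The bound does not depend on $T$, so tuning the rule to the horizon does not help. Next, we show that the threshold and the exponent $Nr^2$ are both nearly sharp.

**Theorem 2.** *Consider the split protocol with $\eta_t=1/\sqrt T$. There are rules, not depending on the environment, with the following guarantees under Assumption 1. Here $\Gamma$ depends only on $\beta,\rho,\alpha,T_{\rm inner}$.*

*(i) One rule has $\mathrm{Reg}(\pi)\le CK^{1/4}\Lambda^{7/2}/\sqrt N$, makes $\mathbf g$ a gradient field, and satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\mathbf g(\mathbf S_t)\|^2\le\Gamma\sqrt{N/T}.$$

*(ii) For each $r\in[C\Lambda^3/\sqrt N,\,1]$, one rule has $\mathrm{Reg}(\pi)\le r$ and satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\mathbf g(\mathbf S_t)\|^2\le\Gamma\Big(\sqrt{N/T}+e^{-cNr^2/\Lambda^5}\Big).$$

Call a rule *convergent* if, in the split protocol with $\eta_t=1/\sqrt T$, we have $\min_{t<T}\mathbb E\|\mathbf g(\mathbf S_t)\|^2\to0$ whenever Assumption 1 holds uniformly in $T$. The two theorems give the following.

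**Corollary 1.** *For all $K\ge2$ and $N\ge1$,*

$$c\min\Big\{1,\frac{K^{1/4}}{\sqrt N}\Big\}\ \le\ \inf_{\pi\text{ convergent}}\mathrm{Reg}(\pi)\ \le\ \min\Big\{1,\frac{CK^{1/4}\Lambda^{7/2}}{\sqrt N}\Big\}.$$

Thus, a small regret $r$ takes $\tilde\Theta(\sqrt K/r^2)$ examples per task when convergence is required, and $\mathcal O(\log K/r^2)$ otherwise. This price is attached to exact convergence at fixed $N$, which is the conclusion of the MUSML theorem. By Theorem 2(ii), tolerating an inverse-polynomial gradient norm reduces it to logarithmic factors.

## 4 AN EXAMPLE FOR THE HARD RULE

Theorem 1 applies to the hard rule only when $K$ and $N$ are large enough. A direct example covers all sizes and has a larger gradient norm.

**Proposition 1.** *For the hard rule and all $K\ge2$ and $N,m\ge1$, there are an environment and an initialization such that the following holds for the protocols and stepsizes of Theorem 1. Assumption 1 is satisfied, and at every iteration each subspace is selected with probability exactly $1/K$, while $\|\mathbf g(\mathbf S_t)\|^2\ge c/(mKN)$.*

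Hence, the margin cannot be deleted from the MUSML convergence theorem, even under perfectly balanced usage.

## 5 CONCLUSION

We showed that convergent selection among $K$ subspaces has optimal regret $\tilde\Theta(\min\{1,K^{1/4}/\sqrt N\})$. The lower bound uses non-convex losses and a worst-case initialization. It does not cover methods that differentiate through the selection, select on the validation set, or read more than the loss table. The matching rule is explicit, but we do not claim that it is efficient to compute. Efficient rules and the convex case remain open.

## REFERENCES

S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. In *STOC*, 2015.

Anonymous. Multi-subspace structured meta-learning. Manuscript under double-blind review, n.d.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

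C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. In *NeurIPS*, 2020.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

G. Jerfel, E. Grant, T. Griffiths, and K. Heller. Reconciling meta-learning and continual learning with online mixtures of tasks. In *NeurIPS*, 2019.

W. Jiang, J. Kwok, and Y. Zhang. Subspace learning for effective meta-learning. In *ICML*, 2022.

Q. Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. arXiv:2405.17922, 2024.

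Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

P. Sinha and S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.

## A APPENDIX

We use four classical facts.

- **(F1)** (Nisan & Szegedy, 1994) A real polynomial that approximates OR on $\{0,1\}^n$ with error below $1/3$ has degree at least $\sqrt{n/6}$.
- **(F2)** (Markov) If $\deg p\le D$ and $|p|\le M$ on $[-a,a]$, then $|p'|\le MD^2/a$ there.
- **(F3)** (Bernstein) If $\deg p\le D$ and $|p|\le M$ on $[-1,1]$, then $|p(\mathrm iR)|\le M(R+\sqrt{1+R^2})^D\le Me^{DR}$ for $R>0$.
- **(F4)** (Bernstein) If $f$ is holomorphic and $|f|\le1$ on the ellipse $E_v=\{\cos\zeta:|\mathrm{Im}\,\zeta|\le v\}$, then its $j$th Chebyshev coefficient has modulus at most $2e^{-jv}$.

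### A.1 ANGULAR ENVIRONMENTS

In an *angular environment*, an example is a tuple $\mathbf u=(u_1,\dots,u_K)$ of functions $u_k(\theta)=a_k+b_k\cos\theta+b_k'\sin\theta$ with values in $[0,1]$. In particular, $|u_k'|\le1/2$. Given angles $\boldsymbol\theta$, let $\mathbf Z$ have rows $(u_k(\theta_k))_{k\le K}$ from $N$ examples of a task. Define

$$G_k(\boldsymbol\theta)=\mathbb E_\tau\big[\,\mathbb E[\pi_k(\mathbf Z)\mid\tau]\cdot\mathbb E[u_k'(\theta_k)\mid\tau]\,\big].$$

**Lemma 1.** *Every angular environment has a realization in dimension $2K+m$, with a full-rank initialization, such that the following holds in either protocol when $\sum_t\eta_t^2\le1$. Assumption 1 is satisfied with a universal $\beta$ and $\rho=\sqrt{3m}$, and $\|\mathbf g(\mathbf S_t)\|^2\ge\inf_{\boldsymbol\theta}\|\mathbf G(\boldsymbol\theta)\|^2/m$ for all $t$. For a task whose functions $u_k$ are constant, $\ell(\mathbf w_k;\mathbf u)=u_k$ and some $\mathbf w_k$ minimizes $\mathcal R_\tau$.*

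*Proof.* Write $\mathbf w=(\mathbf w^1,\dots,\mathbf w^K,\mathbf w^0)$ with $\mathbf w^k\in\mathbb R^2$ for $k\geq 1$ and $\mathbf w^0\in\mathbb R^m$. Let $\mathbf w^{-k}$ collect the planar blocks other than $\mathbf w^k$, and let $\theta(\mathbf w^k)$ be twice the polar angle. Fix a smooth step $\omega$ that equals $0$ on $[0,1/4]$, increases strictly on $[1/4,1/2]$, and equals $1$ afterwards. Set

$$\chi_k(\mathbf w)=\omega(\|\mathbf w^k\|)\big(1-\omega(2\|\mathbf w^{-k}\|)\big),\qquad\ell(\mathbf w;\mathbf u)=1-\sum_k\chi_k(\mathbf w)\big(1-u_k(\theta(\mathbf w^k))\big).$$

If $\chi_k>0$, then $\|\mathbf w^k\|>1/4>\|\mathbf w^{-k}\|$. At most one summand is therefore active, so $\ell\in[0,1]$ and its first three derivatives have universal bounds.

Let $\mathbf E$ embed $\mathbb R^m$ as the last block. Consider $\mathbf S_k=\mathbf s_k\mathbf 1^\top+\mathbf E$, where $\mathbf s_k$ lies in the $k$th plane and $\|\mathbf s_k\|\ge1$. Near $\mathbf S_k\mathbf v_0$, the loss equals $u_k(\theta(\mathbf w^k))$. Its gradient at that point lies in the $k$th plane, is orthogonal to $\mathbf s_k$, and has norm $2|u_k'|/\|\mathbf s_k\|\le1$. Thus $\mathbf S_k^\top\nabla\ell=0$ for every example.

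Consequently, the inner loop stays at $\mathbf v_0$, and the chain-rule term through $\mathbf v$ vanishes. The meta-gradient is $\nabla\mathcal L(\mathcal D^{vl};\mathbf w_k)\mathbf v_0^\top$. An update preserves the form of $\mathbf S_k$ and increases $\|\mathbf s_k\|^2$ by an amount in $[0,\eta_t^2]$. Starting from unit vectors, we have $1\le\|\mathbf s_k\|^2\le2$ and $\|\mathbf S_k\|^2\le3m$ throughout. At the current angles,

$$\|\mathbf g_k\|^2=\frac{4G_k^2}{m\|\mathbf s_k\|^2}\ge\frac{G_k^2}{m}.$$

For constant functions, $\mathcal R_\tau(\mathbf w)\ge\min_k\mathbb Eu_k$ for all $\mathbf w$, and equality holds at some $\mathbf w_k$. □

### A.2 PROOF OF THEOREM 1

We first smooth the rule by adding noise to the losses. Let $\mathbf U\in\mathbb R^K$ have i.i.d. entries with a fixed smooth even density supported in $[-1/8,1/8]$. For a random vector $\mathbf Y\in[1/8,7/8]^K$ independent of $\mathbf U$, let $P(\mathbf Y)=\mathbb E\pi(\mathbf Z)$, where the rows are i.i.d. copies of $\mathbf Y+\mathbf U$.

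Put $Q=[1/4,3/4]^K$, $t_0=80r$ and $n=\lfloor100eNt_0^2\rfloor$. If $c$ is small enough, then $t_0\le1$ and $n<\sqrt{(K-1)/6}$.

**Lemma 2.** *Some random vector $\mathbf Y\in Q$ satisfies $|P_K(\mathbf Y)-P_K(\mathbb E\mathbf Y)|\ge\Delta_0:=\frac1{40}(KN^2)^{-n}$.*

*Proof.* Let $\Delta$ be the supremum of the left side. For $\mathbf x\in[-1,1]^K$, we compare two laws with mean $\frac12\mathbf 1+\frac t4\mathbf x$.

The first is the law of $\frac12\mathbf 1+\frac\xi4\mathbf x$, where $\xi=\pm1$ has mean $t$. Its value of $P_K$ is $f_{\mathbf x}(t)=\mathbb EF(\xi_1,\dots,\xi_N)$, for some $F:\{\pm1\}^N\to[0,1]$ that does not depend on $t$. Hence $f_{\mathbf x}(t)=\sum_{j\le N}a_j(\mathbf x)t^j$, where $a_j$ is the sum of the Fourier coefficients of $F$ at level $j$. By Cauchy–Schwarz and Parseval, $|a_j|\le\binom Nj^{1/2}\le(eN/j)^{j/2}$. Therefore

$$\sum_{j>n}|a_j(\mathbf x)|t_0^j\le\sum_{j\ge1}10^{-j}=\tfrac19.$$

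The second law, defined for $|t|\le1/K$, gives mass $(1\pm Ktx_k)/(2K)$ to $\frac12\mathbf 1\pm\frac14\mathbf e_k$ for each $k$. Its support is fixed and its masses are affine in $t\mathbf x$. Its value of $P_K$ is therefore $\sum_{j\le N}h_j(\mathbf x)t^j$, where $h_j$ is a homogeneous polynomial of degree $j$.

The two values differ by at most $2\Delta$ for $|t|\le1/K$. Applying (F2) $j$ times gives $|a_j(\mathbf x)-h_j(\mathbf x)|\le2\Delta(KN^2)^j$. So $h(\mathbf x)=\sum_{j\le n}h_j(\mathbf x)t_0^j$, which has degree at most $n$, satisfies

$$|h(\mathbf x)-f_{\mathbf x}(t_0)|\le\tfrac19+4\Delta(KN^2)^n.$$

Now take $\mathbf x=(-\mathbf b,-1/2)$ with $\mathbf b\in\{0,1\}^{K-1}$. If $\mathbf b=0$, coordinate $K$ is the best by $t_0/8=10r$, so $f_{\mathbf x}(t_0)\ge0.9$. Otherwise it is worse than the best by $10r$, so $f_{\mathbf x}(t_0)\le0.1$. By (F1), the polynomial $1-h$ cannot approximate OR with error below $1/3$. Hence $\frac1{10}+\frac19+4\Delta(KN^2)^n\ge\frac13$, which gives $\Delta>\Delta_0$. □

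It remains to turn this sensitivity into a rotation.

**Step 1: linearization.** The convolution of $\pi$ with the noise density has universally bounded first and second partial derivatives. Let $\mathbf Y\in Q$ and $\mathbf W$ be jointly distributed, with $\|\mathbf W\|_1\le2a\le1/8$. Taylor's theorem gives, in each coordinate,

$$P(\mathbf Y+\mathbf W)=P(\mathbf Y)+P'(\mathbf Y)[\mathbf W]+\mathcal O(a^2N^2).\tag{2}$$

The middle term is linear in $\mathbf W$ and is bounded by $CN\sup\|\mathbf W\|_1$.

Replace the coordinates of the vector in Lemma 2 by their means, one at a time. Some replacement, say of coordinate $j$, changes $P_K$ by at least $\Delta_0/K$. It adds $V\mathbf e_j$, where $\mathbb EV=0$ and $|V|\le1$. The mean value theorem along this replacement gives a random vector $\mathbf Y\in Q$ such that

$$\gamma:=P_K'(\mathbf Y)[V\mathbf e_j]\quad\text{satisfies}\quad\Delta_0/K\le|\gamma|\le CN.$$

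Set $a=c_0|\gamma|/N^3$ with $c_0$ small. In both families below, a task is a uniform phase $\phi$, and $\psi_l=\theta_l-\phi$.

**Step 2: the first family.** An example has loss vector

$$\mathbf Y+\mathbf U+aV\cos\psi_j\,\mathbf e_j+a\sin\psi_K\,\mathbf e_K.$$

Since $\mathbb EV=0$, only coordinate $K$ has a nonzero mean derivative, namely $a\cos\psi_K$. Multiplying (2) by it and averaging over $\phi$ gives

$$G_K=\tfrac12a^2\gamma\cos(\theta_j-\theta_K)+\mathcal O(a^3N^2),\qquad G_l=0\quad(l\ne K).$$

If $j=K$, then $|G_K|\ge a^2|\gamma|/4$ everywhere, and we use this family alone.

**Step 3: the second family.** Suppose that $j\ne K$. Take a deterministic $\mathbf y$ with $y_j=1/2$ and $y_l=3/4$ for $l\notin\{j,K\}$. As $y_K$ moves from $1/4$ to $3/4$, the regret bound forces $P_j(\mathbf y)$ to move from at most $4r$ to at least $1-4r$. Fix a point on this segment where $\kappa:=P_j'(\mathbf y)[\mathbf e_K]\ge1$, and let $\kappa'=P_K'(\mathbf y)[\mathbf e_j]$. An example has loss vector

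$$\mathbf y+\mathbf U+a\cos\psi_j\,\mathbf e_j+a\cos\psi_K\,\mathbf e_K.$$

By (2), up to errors $\mathcal O(a^3N^2)$, this family has $G_j=-\frac12a^2\kappa\sin(\theta_j-\theta_K)$ and $G_K=\frac12a^2\kappa'\sin(\theta_j-\theta_K)$. An equal mixture of the two families therefore satisfies

$$\begin{pmatrix}G_K\\G_j\end{pmatrix}=\frac{a^2}4\begin{pmatrix}\gamma&\kappa'\\0&-\kappa\end{pmatrix}\begin{pmatrix}\cos(\theta_j-\theta_K)\\ \sin(\theta_j-\theta_K)\end{pmatrix}+\mathcal O(a^3N^2).$$

The matrix has norm at most $CN$ and determinant of modulus at least $|\gamma|$. Its least singular value is thus at least $|\gamma|/(CN)$, and the error is negligible for small $c_0$. Whether or not $j=K$, we obtain $\|\mathbf G(\boldsymbol\theta)\|\ge c|\gamma|^3/N^7$ for all $\boldsymbol\theta$.

**Step 4: usage.** With probability $1/2$, replace the task by one whose loss is constantly $0$ on a uniformly chosen coordinate and $1$ on the others. This halves $\mathbf G$ and gives every subspace selection probability at least $(1-r)/(2K)\ge1/(4K)$. Lemma 1 now yields

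$$\|\mathbf g(\mathbf S_t)\|^2\ge\frac{c\,\Delta_0^6}{mK^6N^{14}}\ge\frac1m(KN)^{-C(1+Nr^2)}.\qquad\square$$

### A.3 PROOF OF PROPOSITION 1

A task is a uniform ordered pair $k\ne l$ and a uniform phase $\phi$. Let $\psi=\theta_k-\phi$ and $a=1/(24\sqrt N)$. An example draws $\xi$ uniformly from $[-1,1]$ and has

$$u_k=\tfrac12+a\sin\psi+\tfrac\xi8(2+\cos\psi),\qquad u_l=\tfrac12-2a.$$

All other losses equal $1$. Since $\phi$ is uniform, the selection probabilities do not depend on $\boldsymbol\theta$, and by symmetry they equal $1/K$.

Let $F_N$ be the distribution function of $N^{-1/2}\sum_i\xi_i$, and let $x_\pm=-\frac{2+\sin\psi}{3(2\pm\cos\psi)}\in[-1,0]$. The task selects $k$ with probability $F_N(x_+)$. Pairing $\psi$ with $\pi-\psi$ gives

$$G_k=\frac aK\,\mathbb E_\psi\big[\max\{\cos\psi,0\}\,\big(F_N(x_+)-F_N(x_-)\big)\big].$$

The expectation is positive for each $N$, and it has a positive limit by the central limit theorem. Hence $G_k\ge c/(K\sqrt N)$ for every $k$, and Lemma 1 applies. □

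## B PROOF OF THEOREM 2

Recall that $\varepsilon=1/(KN)$. Choose $A=\lceil C_1\Lambda\rceil$ so that $2A(2/3)^A\le\varepsilon$. Choose $b=c_1/\Lambda$ with $c_1$ small, so that in particular $b\le1/(8A+8)$. Let $C_2$ be large. For a parameter $\lambda\in[C_2\Lambda,\sqrt N]$, set

$$\delta=\frac b{4\lambda},\qquad J_*=\frac{N\delta^2}{88}.$$

For $E\subset\mathbb R^K$, let $E^{+s}=\{\boldsymbol\mu+\boldsymbol\zeta:\boldsymbol\mu\in E,\ \boldsymbol\zeta\in\mathbb C^K,\ \|\boldsymbol\zeta\|_\infty\le s\}$.

### B.1 A POLYNOMIAL SOFT MINIMUM

Let $\sigma(x)=1/(1+e^{-x})$ and $A_0=1-(K+1)^{-A}\ge1/2$. Define

$$X(t,\boldsymbol\mu)=1+\sum_k\sigma(\lambda(t-\mu_k)),\qquad q_k(\boldsymbol\mu)=\frac{A\lambda}{A_0}\int_{\mathbb R}\frac{\sigma'(\lambda(t-\mu_k))}{X(t,\boldsymbol\mu)^{A+1}}\,dt.$$

**Lemma 3.** *The map $\mathbf q$ is a gradient field, takes values in the probability simplex, and is invariant under shifts along $\mathbf 1$. It extends holomorphically to $(\mathbb R^K)^{+4\delta}$. For real $\boldsymbol\mu$ and $\|\boldsymbol\zeta\|_\infty\le4\delta$,*

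$$|q_k(\boldsymbol\mu+\boldsymbol\zeta)|\le3q_k(\boldsymbol\mu),\qquad q_k(\boldsymbol\mu)\le\varepsilon+2Ae^{-\lambda(\mu_k-\min_l\mu_l)}.\tag{3}$$

*Proof.* Differentiation shows that the Jacobian is symmetric. Also, $\sum_kq_k=-A_0^{-1}\int\partial_tX^{-A}\,dt=1$, and shift invariance follows by translating $t$.

On the strip $|\mathrm{Im}\,x|\le\pi/2$, both $\sigma$ and $1-\sigma$ have modulus at most $1$. So do their logarithmic derivatives, which are $1-\sigma$ and $-\sigma$. The perturbation $\boldsymbol\zeta$ therefore multiplies each value of $\sigma$ or $1-\sigma$ by a factor $e^w$ with $|w|\le b$. It follows that

$$\Big|\frac{X(t,\boldsymbol\mu+\boldsymbol\zeta)}{X(t,\boldsymbol\mu)}-1\Big|\le2b,\qquad\mathrm{Re}\,X(t,\boldsymbol\mu+\boldsymbol\zeta)\ge1.\tag{4}$$

Since $\sigma'=\sigma(1-\sigma)$, the modulus of the integrand grows by a factor of at most $e^{2b}(1-2b)^{-A-1}\le3$. This proves holomorphy and the first bound.

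For the second bound, split the integral at $\min_l\mu_l$. To the right, $X\ge3/2$, and the contribution is at most $2A(2/3)^A$. To the left, $X\ge1$, and the contribution is at most $2A\sigma(-\lambda(\mu_k-\min_l\mu_l))$. □

The next lemma is the source of the factor $\sqrt K$.

**Lemma 4.** *For $n=2^h$, there is a real polynomial $R$ of degree at most $(h+1)n$ such that $R(0)=1$, and $|R(x)|\le1/2$ whenever $64/n^2\le|x|\le1/2$ and $|\arg x|\le1/(12(h+1))$.*

*Proof.* Write $x=1-\cos\phi$. The function $k_l(x)=\sin(l\phi)/(l\sin\phi)$ is a real polynomial of degree $l-1$, with $k_l(0)=1$. Set

$$R=\prod_{i=0}^h\big(k_{n/2^i}\big)^{2^i}.$$

In the stated region, take $\phi=2\arcsin\sqrt{x/2}$. The derivative of $\arcsin$ has modulus at most $2/\sqrt3$ on the disc of radius $1/2$, so $|\mathrm{Im}\,\phi|\le|\arg x|\sqrt{|x|}$. Also, $|\sin\phi|^2=|x||2-x|\ge|x|$. Viewing $k_l$ both as an average of exponentials and as a quotient gives

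$$|k_l(x)|\le e^{l|\mathrm{Im}\,\phi|}\min\big\{1,\ 1/(l\sqrt{|x|})\big\}.$$

Let $s=n\sqrt{|x|}\in[8,n]$. The exponential factors in $R$ multiply to at most $e^{s/12}$. For the index $i$ with $s/4<2^i\le s/2$, the minimum is at most $1/2$, and it occurs $2^i$ times. Thus $|R(x)|\le e^{s/12}2^{-s/4}\le1/2$. □

**Lemma 5.** *There is a real polynomial $\Psi$ of degree at most $D=\lceil C\sqrt K\lambda\Lambda^4\rceil$ such that $\sum_k\partial_k\Psi\equiv1$, and $|\partial_k\Psi-q_k|\le\varepsilon$ on $([-2,3]^K)^{+\delta}$ for all $k$.*

*Proof.* Let $\Omega=([-5,5]^K)^{+4\delta}$ and $F(\boldsymbol\mu)=A_0^{-1}\int_{-7}^7X^{-A}\,dt$. The derivative $\partial_kF$ is the integral for $q_k$ restricted to $[-7,7]$. By the integrand bound in Lemma 3, $|\partial_kF-q_k|\le12Ae^{-2\lambda}\le\varepsilon/4$ on $\Omega$. We approximate $F$ with working precision $2^{-L}$, where $L=\lceil C\Lambda\rceil$ and $C$ is large.

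*The sigmoid.* Let $v=1/(14\lambda)$. The function $\sigma(\lambda x)$ has modulus at most $1$ on $13E_v$. The smaller ellipse $13E_{v/2}$ contains the rectangle $|\mathrm{Re}\,x|\le12.5$, $|\mathrm{Im}\,x|\le0.1/\lambda$, and hence all the arguments $t-\mu_k$ that occur. The $j$th Chebyshev polynomial has modulus at most $e^{jv/2}$ on $E_{v/2}$. By (F4), truncating the Chebyshev series at degree $\mathcal O(\lambda\Lambda)$ gives error at most $2^{-L}$ there.

Let $\tilde X$ be $X$ with this approximation in place of each sigmoid. Then $|\tilde X-X|\le K2^{-L}\le b$. By (4), $1/2\le|\tilde X|\le2K$ and $|\arg\tilde X|\le5b$.

*The reciprocal.* Apply Lemma 4 with $23\sqrt K\le n<46\sqrt K$. For small $c_1$, the point $\tilde X/(4K)$ lies in its region. Since $R(0)=1$,

$$Y=\frac{1-R(\tilde X/(4K))^L}{\tilde X}$$

is a polynomial in $\tilde X$. It satisfies $|Y-1/X|\le(2+2K)2^{-L}$. As $|X|\ge1$, we get $|Y^A-X^{-A}|\le2A(2+2K)2^{-L}$.

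Hence $\tilde F=A_0^{-1}\int_{-7}^7Y^A\,dt$ is within $\varepsilon\delta/4$ of $F$ on $\Omega$. It is a real polynomial in $\boldsymbol\mu$ of degree $\mathcal O(A\cdot L\cdot\sqrt K\Lambda\cdot\lambda\Lambda)$. Cauchy's estimate gives $|\partial_k\tilde F-q_k|\le\varepsilon/2$ on $([-5,5]^K)^{+2\delta}$.

*Centering.* Let $\bar\mu=K^{-1}\sum_k\mu_k$ and $\Psi(\boldsymbol\mu)=\bar\mu+\tilde F(\boldsymbol\mu-\bar\mu\mathbf 1)$. Centering maps $([-2,3]^K)^{+\delta}$ into $([-5,5]^K)^{+2\delta}$, and

$$\partial_k\Psi=\frac1K+\partial_k\tilde F-\frac1K\sum_l\partial_l\tilde F.$$

These derivatives sum to $1$. The error bound follows from shift invariance and $\sum_lq_l=1$, both of which extend holomorphically. □

### B.2 REMOVING THE BIAS

**Lemma 6.** *(i) If $p$ is a polynomial of degree at most $J\le N$, then $\sum_{j\le J}H_jp(\mathbf c)$ does not depend on $\mathbf c$, and $\mathbb E\,\mathcal U_Jp=p(\boldsymbol\mu)$.*

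*(ii) If $f$ is holomorphic and $|f|\le M$ on $\{\bar{\mathbf Z}\}^{+s}$, then $H_1f(\bar{\mathbf Z})=0$ and*

$$|H_jf(\bar{\mathbf Z})|\le M\Big(\frac{22j}{Ns^2}\Big)^{j/2}\qquad(2\le j\le N/2).$$

*In particular, if $s=\delta$ and $J\le J_*$, then $|\mathcal U_Jf-f(\bar{\mathbf Z})|\le2M/J_*$.*

*Proof.* (i) For fixed $\mathbf c$, the sum is symmetric in the rows and affine in each row. By Taylor's formula, it equals $p(\mathbf y)$ when all rows equal $\mathbf y$. Polarization shows that only one function has these properties, so the sum does not depend on $\mathbf c$. Taking expectations row by row gives $p(\boldsymbol\mu)$.

(ii) Let $\mathsf d_i$ denote differentiation along $\mathbf Z_i-\bar{\mathbf Z}\in[-1,1]^K$. Then $\sum_i\mathsf d_i=0$, so $H_1f(\bar{\mathbf Z})=0$ and, as formal series,

$$\prod_i(1+x\mathsf d_i)=\exp\Big(\sum_{l\ge2}\frac{(-1)^{l-1}x^l}l\sum_i\mathsf d_i^{\,l}\Big).$$

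The coefficient of $x^j$ on the left is the sum in the definition of $H_j$. The right side expresses it as a combination of products of $j$ operators $\mathsf d_i$. For any $x\in(0,1/2]$, the absolute values of the weights sum to at most

$$x^{-j}\exp\Big(N\sum_{l\ge2}\frac{x^l}l\Big)\le x^{-j}e^{Nx^2}.$$

At $x=\sqrt{j/(2N)}$, the last expression is $(2eN/j)^{j/2}$. By Cauchy's estimate in $j$ variables, each product applied to $f$ has modulus at most $M(j/s)^j$. Finally, $(N-j)!/N!\le(2/N)^j$. Multiplying these three bounds and using $8e<22$ proves the claim.

For $s=\delta$ and $2\le j\le J_*$, the bound is at most $M(j/J_*)2^{-j}$. These terms sum to at most $2M/J_*$. □

**Lemma 7.** *A rule with $\pi_k\le\frac32q_k(\bar{\mathbf Z})+6\varepsilon$ for all $k$ has regret at most $C_3\Lambda/\lambda$.*

*Proof.* By (3), each $k$ with $\bar Z_k-\min_l\bar Z_l>\lambda^{-1}\log(2A/\varepsilon)$ has $\pi_k\le9\varepsilon$. The regret under any row law is therefore at most

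$$\lambda^{-1}\log(2A/\varepsilon)+9/N+2\,\mathbb E\|\bar{\mathbf Z}-\boldsymbol\mu\|_\infty.$$

The expectation is at most $\sqrt{\log(2K)/(2N)}$, and $\lambda\le\sqrt N$. □

### B.3 CONVERGENCE

By Assumption 1 and the chain rule, $\mathbf S_k\mapsto\ell(\mathbf w_k;\mathbf z)$ is $B$-Lipschitz and $B$-smooth on the ball of radius $\rho$, where $B$ depends only on $\beta,\rho,\alpha,T_{\rm inner}$.

**Lemma 8.** *Let $\nabla\Psi_*$ map $[0,1]^K$ to the simplex, with $\|\nabla\Psi_*(\boldsymbol\mu)-\nabla\Psi_*(\boldsymbol\mu')\|_1\le\sqrt N\|\boldsymbol\mu-\boldsymbol\mu'\|_\infty$. Suppose that $\|\mathbb E\pi(\mathbf Z)-\nabla\Psi_*(\boldsymbol\mu)\|_1\le e_*$ for every row law. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\mathbf g(\mathbf S_t)\|^2\le\Gamma\big(\sqrt{N/T}+e_*^2\big).$$

*If $e_*=0$, then $\mathbf g$ is a gradient field.*

*Proof.* Let $\Phi(\mathbf S)=\mathbb E\,\Psi_*(\mathcal R_\tau(\mathbf w_1),\dots,\mathcal R_\tau(\mathbf w_K))$. Condition on the task and the adaptation set. In the split protocol, the rows of $\mathbf Z$ are then i.i.d. with mean $(\mathcal R_\tau(\mathbf w_k))_k$, and they are independent of the validation set. Hence $\|\mathbf g-\nabla\Phi\|\le Be_*$, and

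$$\langle\nabla\Phi,\mathbf g\rangle\ge\tfrac12\|\mathbf g\|^2-\tfrac12B^2e_*^2.$$

Since $\nabla\Psi_*$ lies in the simplex, $\Phi$ varies by at most $1$ and is $B'$-smooth with $B'=B+\sqrt NB^2$. Each update has norm at most $\eta B$. Thus

$$\mathbb E\Phi(\mathbf S_{t+1})\le\mathbb E\Phi(\mathbf S_t)-\tfrac\eta2\mathbb E\|\mathbf g(\mathbf S_t)\|^2+\tfrac\eta2B^2e_*^2+\tfrac12\eta^2B'B^2.$$

Summing over $t$ with $\eta=1/\sqrt T$ proves the lemma. □

**Proof of part (i).** Take $\lambda=c_2\sqrt N/(K^{1/4}\Lambda^{5/2})$. If $\lambda<C_2\Lambda$, the claimed regret bound is at least $1$ for large $C$. The uniform rule then suffices, by Lemma 8 with $\Psi_*=\bar\mu$. Otherwise, for small $c_2$,

$$N\delta\ge240D,\qquad J_*\ge12+\log_2(4/\varepsilon).$$

In particular, $D\le N/2$. Let $p=\partial_k\Psi$. On $\{\bar{\mathbf Z}\}^{+\delta}$, we have $|p|\le3q_k(\bar{\mathbf Z})+\varepsilon$. By Lemma 6, the terms of $\mathcal U_Dp$ with $1\le j\le J_*$ contribute at most $(3q_k(\bar{\mathbf Z})+\varepsilon)/6$ in absolute value.

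For $J_*<j\le D$, use the radius $s=j/D\le1$. We have $|p|\le2$ on $[-2,3]^K$. For real $\mathbf x,\mathbf y$ with $\|\mathbf x\|_\infty,\|\mathbf y\|_\infty\le s$, apply (F3) to $t\mapsto p(\bar{\mathbf Z}+\mathbf x+t\mathbf y/s)$ at $t=\mathrm is$. This gives $|p|\le2e^j$ on $\{\bar{\mathbf Z}\}^{+s}$. By Lemma 6,

$$|H_jp(\bar{\mathbf Z})|\le2\Big(\frac{22e^2D^2}{Nj}\Big)^{j/2}\le2\Big(\frac{22e^2\cdot88}{240^2}\Big)^{j/2}\le2\cdot2^{-j}.$$

These terms sum to at most $4\cdot2^{-J_*}\le\varepsilon$. Altogether, on every table,

$$|\mathcal U_D\,\partial_k\Psi-q_k(\bar{\mathbf Z})|\le\tfrac12q_k(\bar{\mathbf Z})+3\varepsilon.$$

So the weights in (1) are nonnegative. They sum to $1$ because $\sum_k\partial_k\Psi\equiv1$. Lemma 7 gives the regret bound.

By Lemma 6(i), $\mathbb E\pi=\nabla\Psi_*(\boldsymbol\mu)$ exactly, where $\Psi_*=(\Psi+3\varepsilon\sum_k\mu_k)/(1+3K\varepsilon)$. By Cauchy's estimate and (3), the Lipschitz constant of $\nabla\Psi_*$ from $\ell_\infty$ to $\ell_1$ is at most $(3+K\varepsilon)/\delta\le4/\delta\le\sqrt N$. Lemma 8 applies with $e_*=0$. □

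**Proof of part (ii).** Take $\lambda=\max\{C_2,C_3\}\Lambda/r$ and $J=\lfloor J_*/\Lambda\rfloor$. If the constant in the lower bound on $r$ is large, then $\lambda\le\sqrt N$, $J_*\ge12$ and $J\ge cNr^2/\Lambda^5$. Moreover, $J$ exceeds any prescribed multiple of $\Lambda$.

Define $\pi_k=\mathcal U_Jq_k$. These weights sum to $1$. By (3) and Lemma 6, $|\pi_k-q_k(\bar{\mathbf Z})|\le q_k(\bar{\mathbf Z})/2$. Hence $\pi$ is a rule, and Lemma 7 gives regret at most $r$.

Fix a row law, and let $p$ be the Taylor polynomial of $q_k$ of degree $J$ at $\boldsymbol\mu$. Then $\mathbb E\,\mathcal U_Jp=q_k(\boldsymbol\mu)$. If $\|\bar{\mathbf Z}-\boldsymbol\mu\|_\infty\le\delta$, Cauchy's estimate and (3) give $|q_k-p|\le3\cdot2^{-J}$ on $\{\bar{\mathbf Z}\}^{+\delta}$. Lemma 6 then gives $|\pi_k-\mathcal U_Jp|\le4\cdot2^{-J}$.

By Hoeffding's inequality, the opposite event has probability at most $2Ke^{-2N\delta^2}=2Ke^{-176J_*}$. On every table, computing $\mathcal U_Jp$ at the center $\boldsymbol\mu$ gives

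$$|\mathcal U_Jp|\le3\sum_{j\le J}\frac1{j!}\Big(\frac j{4\delta}\Big)^j\le6\delta^{-J}\le6e^{J_*},$$

where we used $\delta^{-1}\le\sqrt N\le e^\Lambda$. Therefore

$$\|\mathbb E\pi-\mathbf q(\boldsymbol\mu)\|_1\le K\big(4\cdot2^{-J}+14Ke^{-175J_*}\big)\le18K^22^{-J}\le e^{-cNr^2/\Lambda^5}.$$

By Lemma 3 and Cauchy's estimate, $\mathbf q$ is a gradient field whose Lipschitz constant from $\ell_\infty$ to $\ell_1$ is at most $3/\delta\le\sqrt N$. Lemma 8 completes the proof. □
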